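# A Quadratic Bottleneck in On-Line AdaTron Learning of Unlearnable Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many examples the on-line AdaTron algorithm needs to approach the best generalization error for a reversed-wedge teacher when its learning rate is controlled optimally. For every finite wedge width above $\sqrt{2\log 2}$, the answer is of order $N^2$, where $N$ is the number of inputs. The rate may have either sign and may depend on the teacher and on all past examples. The cause is a zero of the drift at a non-vanishing overlap, which can be passed only through finite-size fluctuations. For a general on-line rule, such a zero of order $k$ costs $N^{2k}$ examples. For small rates we obtain the exact prefactor and an asymptotically optimal control. A schedule that merely reverses its sign once passes the zero with probability arbitrarily close to $1/2$.

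## I. INTRODUCTION

Once an on-line algorithm has been chosen, the simplest way to improve it is to tune its learning rate. This is usually done with the deterministic equations that hold when the number of inputs $N$ and the number of examples $p$ diverge at fixed $\alpha=p/N$. Tuning matters especially for unlearnable rules, where the student never stops making mistakes.

A standard unlearnable rule is the perceptron with a reversed wedge of width $a$ [1,2]. Inoue and Nishimori [3] trained a simple perceptron on this rule by the AdaTron algorithm, which is very efficient for learnable rules [4]. They found a large residual error at constant learning rate. They then chose the rate to maximize the growth of the teacher–student overlap $R$. From an expansion around $R=1$ they concluded that the best possible error is approached as $\alpha^{-1/2}$ for all $a>0.80$; see also Ref. [5].

Their optimal rate is negative near $R=1$. If $a>a_{c1}=\sqrt{2\log2}$, however, it is positive at small positive overlaps. It therefore vanishes somewhere in between, and learning stops there. Can any choice of learning rate carry the student past this point, and how many examples does it take?

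To our knowledge, later work does not address this question. Saad and Rattray [6] and Mignacco and Mori [7] optimized entire schedules within the deterministic equations, where this point cannot be passed. Li, Tai and E [8] solved a stochastic control problem for the rate on a quadratic objective. Ben Arous, Gheissari and Jagannath [9] showed, for small constant rates, that a zero of order $k$ of the drift *at* $R=0$ costs $N^k$ examples up to logarithms. They assume that there is no zero in $0<R<1$. The lower bounds of Barzilai and Shamir [10] also concern the initial plateau. For interactive learning, Rajaraman and Han [11] gave a non-monotonic example on which stochastic gradient descent makes no progress.

We show that the answer is of order $N^2$. More generally, a zero of order $k$ at *non-zero* overlap costs $N^{2k}$ examples under the best control of the rate. In particular, for $a>a_{c1}$ the asymptotic learning curve of Ref. [3] is not reached from a random start on the time scale $p=\alpha N$.

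Section II defines the model and locates the zero. Section III gives a lower bound for all learning rates. In Sec. IV we solve the control problem for small rates, and in Sec. V we analyze a schedule that needs no knowledge of the teacher. Section VI contains a summary and the remaining problems.

## II. THE MODEL SYSTEM

The inputs are $\mathbf x=\boldsymbol\xi/\sqrt N$, with independent standard Gaussian vectors $\boldsymbol\xi\in\mathbb R^N$. The teacher has a unit weight vector $\mathbf J^0$, and the student has a weight vector $\mathbf J$. Put
$$\mathbf w=\mathbf J/|\mathbf J|,\quad l=|\mathbf J|/\sqrt N,\quad R=\mathbf w\cdot\mathbf J^0,\quad s=\sqrt{1-R^2}.$$
The potentials are $u=\mathbf w\cdot\boldsymbol\xi$ and $v=\mathbf J^0\cdot\boldsymbol\xi$. We can write
$$v=Ru+sz,\qquad |\boldsymbol\xi|^2=u^2+z^2+\chi,$$
where $u,z$ are standard Gaussian, $\chi$ is chi-squared with $N-2$ degrees of freedom, and the three are independent.

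The average over one example is denoted by $\langle\cdots\rangle$, and that over the whole training by $\mathbb E$. We write $H(x)=\mathbb P(z>x)$, $x_+=\max(x,0)$ and $\Delta=e^{-a^2/2}$. Positive constants $c,C$ do not depend on $N$, which is always taken large enough.

The student answers $\operatorname{sign}u$, and the teacher answers $T_a(v)=\operatorname{sign}[v(a-v)(a+v)]$. The generalization error $E(R)$ of Refs. [2,3] satisfies
$$E(1)=2H(a),\qquad E'(R)=-\frac{1-2e^{-a^2/2s^2}}{\pi s}.\tag{1}$$
For $a>a_{c1}$ it is strictly decreasing. Reaching a given error is then the same as reaching a given overlap $r<1$, so we study
$$\tau_r=\min\{m:R^m\ge r\},$$
where $m$ counts the examples.

An on-line rule is $\mathbf J\to\mathbf J+g f(u,v)\mathbf x$. The AdaTron rule has $f=-u\,\Theta(-uT_a(v))$, with $\Theta$ the step function. In terms of the effective rate $\lambda=g/l$, one step is
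$$\mathbf w'=\frac{\mathbf w+t\boldsymbol\xi}{|\mathbf w+t\boldsymbol\xi|},\qquad t=\frac{\lambda f}{N}.\tag{2}$$
A *strategy* chooses a real number $\lambda$ before each example is drawn. It may use $a$, $\mathbf J^0$, all earlier examples and independent randomness.

Three averages govern the dynamics:
$$D(R)=\langle f\,(v-Ru)\rangle,\quad A(R)=\tfrac12R\langle f^2\rangle,\quad B(R)=\langle f^2(v-Ru)^2\rangle .$$
The deterministic equation of Ref. [3] is $dR/d\alpha=\lambda D-\lambda^2A$. Maximizing its right-hand side gives
$$\lambda_{\rm opt}=\frac{D}{2A},\qquad \frac{dR}{d\alpha}=\frac{D^2}{4A}.\tag{3}$$

Let us compute the drift $D$ of the AdaTron rule. We have $f=(|u|T_a(v)-u)/2$ and $T_a'=2(\delta_0-\delta_a-\delta_{-a})$. Gaussian integration by parts in $z$ gives
$$D(R)=\frac{s^2}{2}\langle|u|T_a'(v)\rangle=\frac{s^3}{\pi}\left[1-2\Delta\,\psi\!\left(\frac{aR}{s}\right)\right],\tag{4}$$
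where
$$\psi(x)=\frac{\langle|x+z|\rangle}{\langle|z|\rangle}=e^{-x^2/2}+\sqrt{\frac\pi2}\,x\,[1-2H(x)].$$
The function $\psi$ is even. On $[0,\infty)$ it increases from $1$ to $\infty$, with derivative $\sqrt{\pi/2}\,[1-2H(x)]$.

For $a_{c1}<a<\infty$ we have $2\Delta<1$, so there is a unique $\zeta>0$ with $2\Delta\psi(\zeta)=1$. Hence $D>0$ for $|R|<R_c$ and $D<0$ for $R_c<|R|<1$, where
$$R_c=\frac{\zeta}{\sqrt{a^2+\zeta^2}},\qquad d\equiv-D'(R_c)=\sqrt{\frac2\pi}\,a\Delta\,[1-2H(\zeta)]>0.\tag{5}$$
The flow (3) started in $(0,R_c)$ converges to $R_c$. For $a=2$, for instance, $R_c\simeq0.827$, and the error stays above $E_c\equiv E(R_c)\simeq0.235$. The best possible value is $2H(2)\simeq0.046$.

Sections III and IV use only the following two properties of the rule.

**(A1)** The function $f$ is measurable and grows at most polynomially. The averages $D$, $B$ and $\langle f^2\rangle$ are continuous on $[-1,1]$, and $\langle f^2\rangle>0$ there.

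**(A2)** The drift has exactly one zero $R_c$ in $[0,r]$, with $0<R_c<r$. As $R\to R_c$, $|D(R)|\sim d|R-R_c|^k$ for some $d>0$ and integer $k\ge1$.

The AdaTron rule with $a_{c1}<a<\infty$ satisfies (A1) by dominated convergence. It satisfies (A2) with $k=1$ for every $r\in(R_c,1)$.

We fix $R_1\in(0,R_c)$ and assume that the initial overlap obeys $R^0\le R_1$. A random initial vector violates this only with exponentially small probability.

## III. LEARNING DYNAMICS

Let $R'$ be the overlap after one step, and put $X=N(R'-R)$.

### A. Bounded learning rates

The useful rates near $R_c$ will be as small as $N^{-k}$. We therefore need error terms that vanish with $\lambda$.

**Lemma 1.** *Fix $L$. Uniformly in $R$ and $|\lambda|\le L$,*
$$\langle X\rangle=\lambda D-\lambda^2A+O(\lambda^2/N),\qquad \langle X^2\rangle=\lambda^2B+O(|\lambda|^3),$$
*and $\langle|X|^n\rangle=O(|\lambda|^n)$ for each $n\ge1$.*

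*Proof.* The variable $\Lambda=1+|f|+|u|+|v|+|\boldsymbol\xi|^2/N$ has uniformly bounded moments of each order. With $\omega=2tu+t^2|\boldsymbol\xi|^2$ we have
$$R'=\frac{R+tv}{\sqrt{1+\omega}},\qquad |tv|+|\omega|\le\Gamma\equiv C|\lambda|\Lambda^3/N.$$
It follows that $R'-R=tv-R\omega/2+O(\Gamma^2)$ and $|R'-R|\le C\Gamma$. For $\Gamma\le1/2$ this is Taylor's formula, and otherwise it follows from $|R'-R|\le2$. Thus $|X|\le C|\lambda|\Lambda^3$ and
$$X=\lambda f(v-Ru)-\frac{\lambda^2Rf^2|\boldsymbol\xi|^2}{2N}+O(\lambda^2\Lambda^6/N).$$
Now take averages, using $\langle f^2|\boldsymbol\xi|^2\rangle=N\langle f^2\rangle+O(1)$. ∎

Away from the zero, learning is fast. Take $\lambda=\delta_1\operatorname{sign}D$, with $\operatorname{sign}0=1$. The continuous function $\delta_1|D|-\delta_1^2A$ is positive for $R<0$, because $A<0$ there. For small $\delta_1$ it is also positive on $[0,r]$ outside a given neighborhood of $R_c$. So for each $\eta>0$ and all sufficiently small $\delta_1>0$,
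$$\langle X\rangle\ge c\qquad(-1\le R\le r,\ |R-R_c|\ge\eta).\tag{6}$$

If $D$ has no zero in $[0,r]$, the same argument gives $\mathbb E\tau_r\le2N/c$. This covers the AdaTron rule for $0<a<a_{c1}$, with a negative rate. It also covers the Hebbian and perceptron rules for $a\neq a_{c1}$, whose drifts are proportional to $s^2(1-2\Delta)$.

### B. Arbitrary learning rates

A large rate might allow the student to jump over $R_c$. To exclude this we put
$$\hat R=\max(R,R_1),\qquad \hat X=N(\hat R'-\hat R),\qquad \Phi_\theta(x)=\int_0^xe^{\theta x'}dx'.$$
The function $\Phi_\theta(x)$ is non-decreasing in both $x$ and $\theta$.

**Lemma 2.** *There are $\theta,C>0$ such that, for all $R\le R_c$ and all real $\lambda$,*
$$\langle\Phi_\theta(\hat X)\rangle\le C\left(|\hat R-R_c|^{2k}+N^{-2k}\right).$$

*Proof.* We first bound upward steps independently of $\lambda$. The variable $\Pi=(u^2+z^2)/|\boldsymbol\xi|^2$ satisfies $\mathbb P(\Pi>x)=(1-x)^{(N-2)/2}\le e^{-Nx/4}$. Hence $\langle e^{N\Pi/8}\rangle\le2$.

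With $\kappa=t/(1+tu)$, Eq. (2) gives
$$R'^2=\frac{(R+\kappa sz)^2}{1+\kappa^2(z^2+\chi)},\tag{7}$$
understood as a limit if $1+tu=0$. By the Cauchy–Schwarz inequality,
$$R'^2\le R^2+\frac{z^2}{z^2+\chi}\le R^2+\Pi.$$
If $R<0$, we use instead $R+tv\le|tv|$ and $|\mathbf w+t\boldsymbol\xi|^2\ge t^2\chi$. These give $(R'_+)^2\le\min(1,v^2/\chi)\le2\Pi$. In both cases $\hat R'^2\le\hat R^2+2\Pi$, so $\hat X\le N\Pi/R_1$.

With $\theta_0=R_1/16$ we obtain
$$\langle e^{2\theta_0\hat X_+}\rangle\le2,\qquad \langle\Phi_\theta(\hat X_+)\rangle\le1/\theta_0\quad(\theta\le\theta_0).\tag{8}$$
This proves the lemma for $R\le R_2\equiv(R_1+R_c)/2$.

For $R_2\le R\le R_c$ we have $X\le\hat X$ and $\Phi_\theta(\hat X)\le\Phi_\theta(X)+\theta^{-1}e^{-\theta N(R_2-R_1)}$. By (A2), it suffices to prove $\langle\Phi_\theta(X)\rangle\le CD^2$ on this interval.

*Large rates.* By (A1) and the Paley–Zygmund inequality, there are constants $f_0,p_0,K>0$ such that the event
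$$\Omega=\{|f|\ge f_0,\ |u|\le K,\ |z|\le K,\ \chi\ge N/2\}$$
has probability at least $p_0$, uniformly in $R$. Let $|\lambda|\ge L$. On $\Omega$,
$$|\kappa|\ge\frac{|t|}{1+K|t|}\ge\frac{Lf_0}{2N}.$$
For $L\ge32K/(f_0R_2^2)$ and large $N$, Eq. (7) then yields
$$R'^2-R^2\le\frac{2K|\kappa|+K^2\kappa^2-R^2\kappa^2N/2}{1+\kappa^2N/2}\le-\frac{R^2\kappa^2N/4}{1+\kappa^2N/2}\le-\frac{R^2L^2f_0^2}{32N}.$$
Since $2R(R'-R)\le R'^2-R^2$, we have $X\le-R_2L^2f_0^2/64$ on $\Omega$.

Put $\theta_1=p_0\theta_0/2$, and fix $L$ so large that $X\le-1/\theta_1$ on $\Omega$. By Eq. (8), for every $\theta\le\theta_1$,
$$\langle\Phi_\theta(X)\rangle\le\langle\Phi_{\theta_1}(X)\rangle\le\frac1{\theta_0}-\frac{p_0(1-e^{-1})}{\theta_1}<0.$$

*Rates $|\lambda|\le L$.* We use $\Phi_\theta(X)\le X+\frac12\theta X^2e^{\theta_0X_+}$. Lemma 1, Eq. (8) and the Cauchy–Schwarz inequality give
$$\langle\Phi_\theta(X)\rangle\le\lambda D-\lambda^2A+C(\theta+N^{-1})\lambda^2.$$
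On $[R_2,R_c]$ the function $A$ is bounded away from zero. For small $\theta$ the right-hand side is therefore at most $\lambda D-\lambda^2A/2\le D^2/2A$. ∎

**Theorem 1.** *Under (A1) and (A2) there are $c,C>0$ such that, for every strategy and every $p\ge N$,*
$$\mathbb P\Big(\max_{m\le p}R^m\ge R_c\Big)\le C\exp\left[-c\left(\frac{N^{2k}}{p}\right)^{1/(2k-1)}\right].\tag{9}$$
*In particular, $\mathbb E\tau_r\ge c'N^{2k}$ for a constant $c'>0$.*

*Proof.* Let $y=N(\hat R-R_c)$, which starts at $y^0=-N(R_c-R_1)$. For a number $b$ with $4k/\theta\le b\le|y^0|$, define $F=e^G$ by
$$G(y^0)=0,\qquad G'(y)=\tfrac12\theta\,(1+|y|/b)^{-2k}.$$
Almost everywhere, $(\log F')'\le\theta/2+2k/b\le\theta$. Integration gives $F(y+x)-F(y)\le F'(y)\Phi_\theta(x)$ for both signs of $x$. By Lemma 2, for $y\le0$ and any $\lambda$,
$$\langle F(y+\hat X)\rangle\le F(y)\left[1+CG'(y)\frac{y^{2k}+1}{N^{2k}}\right]\le F(y)\,e^{C_1(b/N)^{2k}}.$$

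Thus $F(y^m)e^{-C_1m(b/N)^{2k}}$, stopped when $y^m\ge0$, is a positive supermartingale. Also $G(0)\ge c_1b$, with $c_1=\theta\,2^{-2k-1}$. The probability in Eq. (9) is therefore at most
$$\exp[-c_1b+C_1p(b/N)^{2k}].$$

Choose $b=c_2(N^{2k}/p)^{1/(2k-1)}$, where $c_2\le R_c-R_1$ and $C_1c_2^{2k-1}\le c_1/2$. Then $b\le|y^0|$ because $p\ge N$, and the probability is at most $e^{-c_1b/2}$. If this $b$ is smaller than $4k/\theta$, Eq. (9) holds trivially for large $C$. The last assertion follows by taking $p$ to be a small multiple of $N^{2k}$. ∎

For the AdaTron rule the bound is $Ce^{-cN^2/p}$. With $o(N^2)$ examples, every strategy keeps the error above $E_c$ with probability tending to one.

## IV. OPTIMIZATION

We next show that the order $N^{2k}$ is attained, and we find its prefactor. Put $A_c=A(R_c)$ and $B_c=B(R_c)$, both positive, and define
$$h=\frac{B_c}{2A_c},\qquad\gamma=\frac{d^2}{4A_c},\qquad P_h(y)=\int_0^\infty(y-hx)^{2k}e^{-x}dx .$$
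The polynomial $P_h$ is monic and strictly positive. Integration by parts gives $P_h+hP_h'=y^{2k}$. For $\sigma\ge0$ let
$$I(\sigma)=\int_{-\infty}^{\infty}\frac{dy}{\sigma h+\gamma P_h(y)}.\tag{10}$$

**Theorem 2.** *Assume (A1) and (A2), and optimize over all strategies with $|\lambda|\le\delta$. As $N\to\infty$ and then $\delta\to0$,*
$$\frac{\inf\mathbb E\tau_r}{N^{2k}}\to I(0),\qquad \sup\mathbb E\,e^{-\sigma\tau_r/N^{2k}}\to e^{-\sigma I(\sigma)}\quad(\sigma>0).\tag{11}$$
*This holds for both the upper and the lower limits in $N$. For every fixed $\delta>0$, the upper limit of the first quantity is at most $I(0)$.*

In the coordinate $y=N(R-R_c)$, the deterministic flow (3) advances by $\gamma y^{2k}/N^{2k}$ per example near $R_c$. The theorem says that fluctuations, used optimally, replace $y^{2k}$ by its exponential average $P_h(y)$. This makes the passage time finite.

### A. The test function

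Fix $\sigma\ge0$ and $\beta\in(0,2)$ with $\beta\ne1$. Define
$$q=\frac{\sigma h}{\beta}+\gamma P_{h/\beta},\qquad G(y)=\int_{-\infty}^y\frac{dx}{q(x)},\qquad F(y)=\int_{-\infty}^y\frac{e^{\sigma G(x)}}{q(x)}dx,$$
and put $\rho(y)=\gamma y^{2k}/q(y)$. Then $F$ is bounded and increasing, and
$$1+\sigma F=e^{\sigma G},\qquad 1-h\frac{F''}{F'}=1+h\frac{q'-\sigma}{q}=\beta\rho+1-\beta .\tag{12}$$
The value $G(\infty)$ is continuous in $(\beta,\sigma)$ and equals $I(\sigma)$ at $\beta=1$.

The derivative $F'$ lies between two constant multiples of $(1+|y|)^{-2k}$. Moreover $|F''|\le CF'$ and $|F'''(y+x)|\le CF'(y)(1+|x|)^{2k}$. Write $\mathcal LF=\langle F(y+X)-F(y)\rangle$ for the mean change in one step. For $|\lambda|\le1$, Taylor's formula and Lemma 1 give
$$\mathcal LF=F'\left[\lambda D-\lambda^2A+\frac{\lambda^2BF''}{2F'}+O\!\left(|\lambda|^3+\frac{\lambda^2}N\right)\right].$$

For $|R-R_c|>\eta$ this implies
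$$|\mathcal LF|\le C|\lambda|(\eta N)^{-2k}.\tag{13}$$
For $|R-R_c|\le\eta$, Eq. (12) gives
$$\mathcal LF=\frac{1+\sigma F}{q}\left[\lambda D-\lambda^2A_c(\beta\rho+1-\beta+\mathcal E)\right].\tag{14}$$
The error $\mathcal E$ is uniformly small when $\eta$, $|\lambda|$ and $1/N$ are small.

We shall also use, for $y\neq0$,
$$\max_\lambda\frac{\lambda D-\lambda^2A_c\beta\rho}{q}=\frac{1}{\beta N^{2k}}\,\frac{D^2}{d^2(R-R_c)^{2k}}.\tag{15}$$
The maximum is attained at $\lambda=D/(2A_c\beta\rho)$. By (A2), the last fraction tends to one as $R\to R_c$.

### B. Bound for all small rates

Take $\beta<1$. Choose $\eta$ and $\delta$ so small that $|\mathcal E|\le1-\beta$ and the last fraction in Eq. (15) is at most $1/\beta$. Then decrease $\delta$ until the right-hand side of Eq. (13) is at most $N^{-2k}$. For every $R$ and every $|\lambda|\le\delta$ we obtain
$$\mathcal LF\le\beta^{-2}N^{-2k}(1+\sigma F).\tag{16}$$
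At $y=0$ this holds because $D=0$ makes Eq. (14) non-positive.

At the start, $G=o(1)$. At time $\tau_r$, $G=G(\infty)-o(1)$. For $\sigma=0$ we have $F=G$, and optional stopping in Eq. (16) gives
$$\mathbb E\tau_r\ge\beta^2N^{2k}\,[G(\infty)-o(1)].$$
For $\sigma>0$, the process $\exp[\sigma G(y^m)-\sigma m/(\beta^2N^{2k})]$ is a supermartingale. Hence
$$\mathbb E\exp\left[-\frac{\sigma\tau_r}{\beta^2N^{2k}}\right]\le e^{-\sigma G(\infty)}+o(1).$$
Replacing $\sigma$ by $\beta^2\sigma$ and letting $\beta\uparrow1$ proves one half of each limit in Eq. (11).

### C. An asymptotically optimal rate

Take $1<\beta<2$ and any $\delta\in(0,1]$. Choose $y_*>0$ such that $\beta\rho\le(\beta-1)/4$ for $|y|\le y_*$. Consider the strategy
$$\lambda=\begin{cases}\nu N^{-k}\operatorname{sign}D,&|y|\le y_*,\\ D/(2A_c\beta\rho),&y_*<|y|\le\eta N,\\ \delta_1\operatorname{sign}D,&|y|>\eta N.\end{cases}\tag{17}$$

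Since $1/\rho$ is bounded for $|y|>y_*$, the rate in the second range is $O(\eta^k)$. We can therefore choose $\eta$ so small that, for any fixed $\nu$ and large $N$, the following hold in the first two ranges:
$$|\lambda|\le\delta,\quad|\mathcal E|\le\frac{\beta-1}2,\quad A\le\frac32A_c,\quad D^2\ge\frac{d^2(R-R_c)^{2k}}\beta .$$
We then choose $\delta_1\le\delta$ so that Eq. (6) holds.

In the first range, the bracket in Eq. (14) is at least $\nu^2N^{-2k}A_c(\beta-1)/4$. In the second range we use Eq. (15). For a sufficiently large constant $\nu$, both ranges give
$$\mathcal LF\ge\beta^{-2}N^{-2k}(1+\sigma F).$$

To include the third range, put $U=F+N^{-1/2}R$, so that $\mathcal LU=\mathcal LF+N^{-3/2}\langle X\rangle$. There are three cases.

- In the third range, Eqs. (6) and (13) give $\mathcal LU\ge cN^{-3/2}-CN^{-2k}$, which is much larger than $N^{-2k}$.
- In the second range with $\beta\rho\ge1$, we have $\lambda D\ge2A_c\lambda^2$. Lemma 1 then gives $\langle X\rangle\ge0$.
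- The remaining values of $y$ are bounded, because $\rho\to1$ as $|y|\to\infty$. There $\lambda=O(N^{-k})$ and $\langle X\rangle\ge-CN^{-2k}$.

Since $U-F=O(N^{-1/2})$, we conclude that for all $R<r$ and large $N$,
$$\mathcal LU\ge\beta^{-3}N^{-2k}(1+\sigma U).$$

For $\sigma=0$, optional stopping gives $\mathbb E\tau_r\le\beta^3N^{2k}[G(\infty)+o(1)]$. For $\sigma>0$ and large $N$, the process $(1+\sigma U)e^{-\sigma m/(\beta^4N^{2k})}$, stopped at $\tau_r$, is a bounded submartingale. Therefore
$$\mathbb E\exp\left[-\frac{\sigma\tau_r}{\beta^4N^{2k}}\right]\ge e^{-\sigma G(\infty)}-o(1).$$
Replacing $\sigma$ by $\beta^4\sigma$ and letting $\beta\downarrow1$ completes the proof of Theorem 2. ∎

Together, Theorems 1 and 2 show that the minimal expected number of examples over *all* strategies is of order $N^{2k}$.

### D. The AdaTron case

For $k=1$ we have $P_h=(y-h)^2+h^2$, and Eq. (10) becomes
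$$I(\sigma)=\frac{K_a}{\sqrt{1+K_a\sigma/\pi}},\qquad K_a=\frac{\pi}{\gamma h}=\frac{8\pi A_c^2}{d^2B_c}.\tag{18}$$

To evaluate $A_c$ and $B_c$, we use $f^2=[u^2-u|u|T_a(v)]/2$. Integration by parts in $u$ gives
$$\langle f^2\rangle-E(R)=-\tfrac12R\langle|u|T_a'\rangle=-RD/s^2,$$
so that $A_c=R_cE_c/2$.

Given $v$, we can write $u=Rv+sZ$ and $z=sv-RZ$, with $Z$ standard Gaussian. Integrating by parts first in $z$ and then in $Z$, we find
$$\langle f^2(z^2-1)\rangle=-\frac s2\langle u|u|z\,T_a'\rangle=-\frac{s^2}2\langle v\,u|u|\,T_a'\rangle+2RD .$$
The last term vanishes at $R_c$. With $s_c^2=1-R_c^2$, it follows that
$$B_c=s_c^2E_c+\sqrt{\frac2\pi}\,a\Delta\,s_c^6\left[(1+\zeta^2)\big(1-2H(\zeta)\big)+\sqrt{\frac2\pi}\,\zeta e^{-\zeta^2/2}\right].$$

Thus, in the limit of Theorem 2, the minimal expected number of examples needed to reach any error strictly between $2H(a)$ and $E_c$ is
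$$\inf\mathbb E\tau_r\simeq K_aN^2,\qquad K_a=\frac{2\pi R_c^2E_c^2}{d^2B_c}.\tag{19}$$
The prefactor does not depend on the target error. For $a=2$ we have $d\simeq0.215$ and $B_c\simeq0.140$, which give $K_a\simeq37$.

For $\sigma=0$ and $\beta\to1$, the middle line of Eq. (17) reads
$$\lambda=\frac{D}{2A_c}\left(1-\frac{2h}{y}+\frac{2h^2}{y^2}\right).$$
This is the rate (3) of Inoue and Nishimori, with a correction that matters only within a distance of order $1/N$ from $R_c$. Just below $R_c$ the student should use a larger rate than (3). It gives up mean progress in exchange for fluctuations.

Equation (18) also shows that the exponent in Theorem 1 has the right order on the scale $p=xN^2$. Indeed,
$$\mathbb P(\tau_r\le xN^2)\ge\mathbb Ee^{-\sigma\tau_r/N^2}-e^{-\sigma x},\qquad \sigma I(\sigma)\le\sqrt{\pi K_a\sigma}.$$
Taking $\sigma=4\pi K_a/x^2$, we see that the best probability of success is asymptotically at least $e^{-2\pi K_a/x}-e^{-4\pi K_a/x}$.

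## V. PARAMETER-FREE OPTIMIZATION

The strategy (17) uses $a$ and $R$, neither of which is known to the student. They can be dispensed with at a logarithmic cost. Fix $\mu>0$ and $M=\lceil N^2\log^2N\rceil$, and set
$$g=\begin{cases}+\mu l/N&\text{for the first }M\text{ examples},\\-\mu l/N&\text{for the next }M\text{ examples}.\end{cases}\tag{20}$$

**Theorem 3.** *Use the AdaTron rule with $a_{c1}<a<\infty$, $|R^0|\le R_c/2$ and the schedule (20). As $N\to\infty$, the final overlap converges in distribution to a variable that equals $1$ with probability*
$$H\!\left(\sqrt{\frac{\mu\,d\,K_a}{2\pi}}\right)\tag{21}$$
*and equals $-R_c$ otherwise.*

*Proof.* Put $\epsilon=\mu/N^2$ and $y=N(R-R_c)$. Upper signs refer to the first stage and lower signs to the second. In each stage $R$ is a Markov chain, and Lemma 1 gives
$$\langle X\rangle=\epsilon\,[\pm ND-\mu A+O(N^{-1})],\qquad\langle X^2\rangle=\epsilon\,[\mu B+O(N^{-1})],\tag{22}$$
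together with $\langle|X|^n\rangle=O(N^{-n})$.

*(i) Macroscopic motion.* The difference $R^m-R^0-\epsilon\sum_{i<m}[\pm D(R^i)]$ is a martingale of variance $O(M\epsilon^2)$ plus a term $O(M\epsilon/N)$. By Doob's inequality, with probability tending to one it is at most $N^{-1/2}$ in modulus for all $m\le2M$. By the fourth-moment bound we may also assume that $|X|\le1$ at every step.

Consider a fixed closed interval on which $D\neq0$. On the above event, during either stage, $R$ cannot cross this interval against the sign of $\pm D$. It also cannot remain there for more than $O(1/\epsilon)=o(M)$ consecutive steps.

In particular, during the first stage $R$ stays in $[-3R_c/4,(1+R_c)/2]$. On that interval $(R-R_c)D\le-c(R-R_c)^2$, so Eq. (22) gives $\mathcal L(y^2)\le-c\epsilon y^2+C\epsilon$. The mean of $(y^m)^2$, restricted to paths that have not left the interval, is therefore at most $CN^2e^{-c\epsilon m}+C$. Hence the variables $y^m$ with $M/2\le m\le M$ are tight.

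*(ii) Motion near $R_c$.* Locally uniformly in $y$,
$$\langle X\rangle/\epsilon\to\mp d\,y-\mu A_c,\qquad\langle X^2\rangle/\epsilon\to\mu B_c,\qquad\langle|X|^3\rangle/\epsilon\to0 .$$
For a Markov chain with convergent initial laws, these three limits imply weak convergence to the diffusion with the limiting drift and variance, on bounded intervals of the time $m\epsilon$, provided that this diffusion is well posed [12, Theorem 11.2.3]. Here it is an Ornstein–Uhlenbeck process. Limits of this kind near fixed points of on-line learning were studied in Ref. [13].

Apply this to the last $\lfloor T/\epsilon\rfloor$ steps of the first stage, along subsequences, and let $T\to\infty$. By the tightness in (i), $y^M$ converges in law to a Gaussian variable $y_0$ with mean $-\mu A_c/d$ and variance $\mu B_c/2d$.

At time $T$ of the second stage, the limiting process satisfies
$$e^{-dT}y_T=y_0-\frac{\mu A_c}{d}(1-e^{-dT})+\sqrt{\mu B_c}\int_0^Te^{-d\,T'}\,\mathrm dW_{T'},$$
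where $W$ is a Brownian motion independent of $y_0$. As $T\to\infty$, this tends to a Gaussian variable with mean $-2\mu A_c/d$ and variance $\mu B_c/d$. Hence $y_T\to+\infty$ with probability $H\big(2A_c\sqrt{\mu/(dB_c)}\big)$, which equals (21). Otherwise $y_T\to-\infty$.

*(iii) Escape from $R_c$.* Let $V(y)=(1+y^2)^{-1/2}$. Then $V'=-yV^3$ and $|V''(y+x)|\le CV(y)^3(1+|x|)^3$. For small $\eta$ and a large constant $y_1\ge1$, Eq. (22) gives, in the second stage,
$$\mathcal LV\le-\epsilon V^3\left(\tfrac12d\,y^2-C|y|-C\right)\le-\tfrac14\epsilon d\,V\qquad(y_1\le|y|\le\eta N).$$

Start from $|y|\ge Y>y_1$. The probability of entering $[-y_1,y_1]$ before $|y|$ exceeds $\eta N$ is at most $V(Y)/V(y_1)$. The probability that neither happens within $M/2$ steps is at most $CNe^{-\epsilon dM/8}$, which tends to zero. Since $|X|\le1$, the sign of $y$ cannot change without a visit to $[-y_1,y_1]$.

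Now let $N\to\infty$, then $T\to\infty$, and then $Y\to\infty$. With limiting probability (21), the overlap passes $R_c+\eta$ with at least $M/3$ steps remaining. With the complementary probability it passes $R_c-\eta$ instead. By (i) and the sign of $-D$, it then ends in any prescribed neighborhood of $1$ or of $-R_c$, respectively. ∎

The probability (21) tends to $1/2$ as $\mu\to0$. For $a=2$ it is approximately $H(1.12\sqrt\mu)$.

The limiting error is $2H(a)<1/2$ after a success and $1-E_c>1/2$ after a failure. The student can therefore recognize a failure by counting its mistakes on a test sample, and start again from a random vector.

## VI. CONCLUSION

We have studied how far control of the learning rate can take the on-line AdaTron algorithm on a reversed-wedge rule. For $a<a_{c1}$, a negative rate brings the student to any overlap below one with $O(N)$ examples. For every finite $a>a_{c1}$ the drift vanishes at $R_c$, and the optimal cost rises to order $N^2$. The Hebbian and perceptron rules need only $O(N)$ examples for the same teacher. Optimizing the rate thus removes the excess residual error of the AdaTron algorithm, but at the price of a factor $N$ in data.

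The same mechanism operates in every rule satisfying (A1) and (A2). Up to logarithms, a zero at non-vanishing overlap costs the square of what Ref. [9] found for a zero of the same order at $R=0$. Our proofs use the classical methods of drift functions [14] and of verification for minimal expected time [15]. A closed solution is possible because the optimality condition becomes linear in the effective speed $q$.

Several problems remain. For rates that are not small we have determined the order of the cost but not its prefactor, since one step is then as wide as the critical window. We have not treated the boundary value $a=a_{c1}$, where the zero moves to $R=0$. Finally, we do not know whether a schedule fixed in advance can succeed with probability above $1/2$ using $O(N^2)$ examples.
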